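# Sheaf Diffusion on Fine Meshes Computes the Perverse Filtration

Claude

*Autonomous unpublished manuscript*

## Abstract

The inductive bias of order-$k$ sheaf diffusion is usually identified with its limit, the $k$th sheaf cohomology. A network of finite depth also retains every mode whose eigenvalue is small but positive. We determine these modes under mesh refinement: an arbitrary cellular sheaf on a finite simplicial complex is fixed, and is pulled back to a quasi-uniform mesh of size $1/N$. The sheaf has a canonical filtration, given by the self-dual perverse t-structure, and hence a persistence barcode. We prove that, for large $N$ and up to powers of $\log N$, each finite bar of length $r$ produces an eigenvalue $N^{-2-r}$ of the sheaf Laplacian, and all other nonzero eigenvalues are at least $N^{-2}$. Linear diffusion therefore passes through the pages of the perverse spectral sequence one at a time before it reaches sheaf cohomology. The logarithms disappear when the layers of the filtration are sums of intersection complexes. We deduce the longest possible lifetime of a slow mode in each order. We also show that an explicit rescaling of the stalk inner products gives every fixed sheaf a spectral gap of order at least $N^{-2}$.

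## 1 Introduction

Sheaf neural networks rest on a correspondence between diffusion and topology. Heat flow with the $k$th sheaf Laplacian converges to the harmonic cochains, and these represent the $k$th sheaf cohomology [1]. Bodnar et al. [2] used the case $k=0$ to explain oversmoothing on graphs. Hume and Liò [3] carried the program to higher orders. They describe the bias of higher-order message passing as a projection onto cohomology, and show that discrete vector bundles on a contractible complex send every cochain of positive degree to zero. Recent criteria for oversmoothing [4, 5] likewise examine the harmonic space.

These are statements about infinite depth. At finite depth, a harmonic cochain behaves like any eigenvector with a small enough eigenvalue, and small Hodge eigenvalues are known to carry information of their own [6]. To ask what *small* means, we fix a space and a sheaf and discretize them at mesh size $1/N$. On a manifold with constant coefficients, work of Dodziuk and Patodi [7] shows that the nonzero eigenvalues begin at order $N^{-2}$, so cohomology emerges at depth about $N^2$. But a sheaf is useful because it can change from one region to the next, and data domains are often not manifolds. We treat an arbitrary fixed sheaf on an arbitrary fixed finite simplicial complex, as $N\to\infty$. Our contributions are the following.

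- **The slow spectrum is a barcode.** Up to powers of $\log N$, the nonzero eigenvalues below $N^{-2}$ are the numbers $N^{-2-r}$, where $r$ runs over the lengths of the finite bars of the perverse filtration (Theorem 4.1). This holds in every order and on every quasi-uniform mesh.

- **The bias at finite depth is perverse.** For non-integral $\alpha>2$, linear diffusion for time $N^\alpha$ approaches a projection onto a copy of one page of the perverse spectral sequence. The perverse filtration on cohomology is also the filtration by growth of harmonic norms. These results give an asymptotic answer to Hansen and Ghrist's question of how sheaf spectra interact with the derived category [1].

- **Oversmoothing can be polynomially late.** On an $m$-dimensional complex, a mode of the $k$th up-Laplacian lives for at most $N^{m-k+1}$ layers, up to logarithms. For $k\le m-2$, the constant sheaf on a contractible complex attains this bound (Theorem 5.1).

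- **The delay can be removed.** One explicit rescaling of the stalk inner products makes every nonzero eigenvalue at least of order $N^{-2}$ (Theorem 5.2).

The closest precedent is Cheeger's theorem that $L^2$ harmonic forms on suitable singular spaces compute middle-perversity intersection cohomology [8, 9]. It concerns the continuum and the top-dimensional stratum, whereas slow modes come from the interaction of strata of different dimensions. Small eigenvalues have been matched with the Leray spectral sequence in adiabatic limits [10, 11], and with the barcode of a potential for Witten Laplacians [12]. In those settings the fibration or potential is supplied in advance. Here the filtration is selected by the ordinary $\ell^2$ norm. The t-structure we use is Kashiwara's [13], built on [14]; see [15] for perverse sheaves on triangulations. Our proof also borrows the comparison of small spectra by bounded homotopies from Gromov and Shubin [16], and a telescoping sum over scales from multilevel preconditioning [17].

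Section 2 fixes the setting and gives two motivating examples. Section 3 constructs the perverse filtration combinatorially. Section 4 states and proves the main theorem, and Section 5 applies it to oversmoothing.

**Notation and Convention.** $X$ is a finite simplicial complex of dimension $m$, realized in $\mathbb R^V$ with its vertices at the standard basis vectors. A *sheaf* is a functor from the face poset to finite-dimensional real vector spaces, with an inner product chosen on each stalk. A *complex* is a bounded cochain complex of sheaves, and a sheaf counts as a complex in degree $0$. A *model* of a complex is a quasi-isomorphic complex. For an operator $h$ of degree $-1$, write $[d,h]=dh+hd$. The words *bounded*, $\lesssim$ and $\asymp$ allow constants depending on $X$, on the complexes involved and on the constant $B$ below, but never on the mesh or its resolution.

## 2 Motivation: Oversmoothing at Finite Depth

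**Definition 2.1.** Fix $B\geq1$. A **mesh of resolution $N$** is a subdivision $Y$ of $X$ into convex polytopes such that every cell has diameter at most $B/N$ and every ball of radius $1/N$ meets at most $B$ cells.

The $N$-fold edgewise subdivision is an example, for suitable $B$. Each cell $y$ of $Y$ has a **carrier** $\hat y$, the smallest simplex of $X$ containing it. For a complex $G$ on $X$, put
$$C^k(Y;G)=\bigoplus_{y\in Y}G^{k-\dim y}(\hat y),\qquad d=\delta+(-1)^{\dim y}d_G,$$
where the sum is orthogonal and $\delta$ is the cellular coboundary. For a sheaf, this is the usual cochain complex of its pullback to $Y$. Its cohomology is canonically $H^k(X;G)$. The **sheaf Laplacian** is $\Delta=d^*d+dd^*$, and $\Delta^k_{\rm up}=d^*d|_{C^k}$. The nonzero eigenvalues of $\Delta^k$ are those of $\Delta^k_{\rm up}$ together with those of $\Delta^{k-1}_{\rm up}$.

Since $\|\Delta\|\lesssim1$, a diffusion layer $x\mapsto x-2\eta\Delta x$ is stable for a small fixed $\eta$. A mode with eigenvalue $\lambda$ then survives for about $1/\lambda$ layers. Both examples below use the constant sheaf and edgewise subdivisions.

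**Example 2.1 (Dumbbell).** Join two $m$-balls by a segment, with $m\ge2$. Consider the $0$-cochain that equals $1$ on one ball and $-1$ on the other, and is linear on the segment. Its squared distance from the constants is $\asymp N^m$ and its energy is $\asymp N^{-1}$. So there is a nonzero eigenvalue $\lesssim N^{-m-1}$. Long after depth $N^2$, diffusion behaves as though the space had two components.

**Example 2.2 (Bowtie).** Glue two triangles at a vertex $o$. The cochain $\pm\log(1+N\operatorname{dist}(\cdot,o))/\log N$, with one sign on each triangle, has Rayleigh quotient $\lesssim 1/(N^2\log N)$. Logarithmic corrections therefore do occur.

We would like to know:

> *For a general sheaf and a general order $k$, which modes outlive depth $N^2$, and for how long?*

A dimension count suggests where to look. Spread a class of degree $s$ in the stalk of an $a$-simplex evenly over that simplex. The resulting cochain of total degree $k$ has squared norm about $N^{a+2s-2k}$. The integer $a+2s$ is the quantity that defines the middle perversity.

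## 3 The Perverse Filtration: Definitions and Examples

**Definition 3.1.** Let $G$ be a complex on $X$. Its **costalk** $G^!(\sigma)$ is the subcomplex of $C(X;G)$ supported on the simplices $\tau\ge\sigma$, regraded so that $G^s(\tau)$ has degree $s+\dim\tau-\dim\sigma$. A nonzero class in $H^sG(\sigma)$ or in $H^sG^!(\sigma)$ has **level** $\dim\sigma+2s$. We write

- $G\in D^{\le w}$ if all stalk classes have level at most $w$;
- $G\in D^{\ge w}$ if all costalk classes have level at least $w$.

If both hold, $G$ is **pure of level $w$**. Such a complex is **elementary** if its stalk classes of level exactly $w$ lie on simplices of a single dimension, and the same is true of its costalk classes. It is **nonresonant** if it has a model that is a direct sum of elementary complexes.

Stalks and costalks are exact functors. So $D^{\le w}$ and $D^{\ge w}$ are closed under extensions (exact triangles), and the shift $[-1]$ raises levels by $2$.

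**Example 3.1.** For the constant sheaf $\mathbb R_W$ on a subcomplex $W$, the costalk cohomology at $\sigma\in W$ is $\widetilde H^{s-1}(\operatorname{lk}_W\sigma)$. If $W$ is a compact PL $a$-manifold, possibly with boundary, then $\mathbb R_W$ is elementary of level $a$. So is the extension by zero from the interior of $W$, which is the kernel of $\mathbb R_W\to\mathbb R_{\partial W}$. By the support and cosupport axioms of [9], so are the two middle-perversity intersection complexes of an $a$-dimensional pseudomanifold. The constant sheaf on the bowtie is pure of level $2$, but it has costalk classes of level $2$ both on the triangles and at $o$.

Let $O_\sigma$ be the sheaf with stalk $\mathbb R$ at $\sigma$ and zero elsewhere. Let $I_\sigma$ be the constant sheaf on the closed simplex $\sigma$. The only costalk cohomology of $I_\sigma$ is $\mathbb R$, at $\sigma$ and in degree $0$.

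**Lemma 3.1.** *A complex $G$ is an iterated extension of the $m+1$ complexes $\bigoplus_{\dim\sigma=a}O_\sigma\otimes H^*G(\sigma)$, for $0\le a\le m$. It is also an iterated extension of the $m+1$ complexes $\bigoplus_{\dim\sigma=a}I_\sigma\otimes H^*G^!(\sigma)$.*

*Proof.* For the first claim, filter by the dimension of simplices. For the second, start with $A=G$. For $a=m,\dots,0$ in turn, replace $A$ by the fibre (shifted cone) of the map given by restrictions,
$$A\longrightarrow\bigoplus_{\dim\sigma=a}I_\sigma\otimes A(\sigma).\tag{3.1}$$
Inductively, before step $a$ the stalks of $A$ are acyclic in dimensions above $a$, and its costalks agree with those of $G$ in dimensions at most $a$. Hence $A(\sigma)\simeq A^!(\sigma)\simeq G^!(\sigma)$ when $\dim\sigma=a$. After the last step $A$ is acyclic. ∎

**Lemma 3.2.** *For every complex $F$ there is a finite sequence of cochain maps*
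$$0\to\cdots\to F_{\le w-1}\to F_{\le w}\to\cdots\to F$$
*such that the cone $L_w$ of $F_{\le w-1}\to F_{\le w}$ is pure of level $w$. If $F$ is a sheaf, then only $0\le w\le m$ occur, and each $L_w$ has stalk cohomology only in nonnegative degrees.*

*Proof.* Given $G\in D^{\le w+1}$, repeat the procedure (3.1), but replace $A(\sigma)$ in the target by its truncation to cohomological degrees $s$ with $a+2s>w$. Step $a$ removes the stalk classes of level above $w$ on the $a$-simplices, and leaves higher-dimensional simplices alone. We end with a map $A\to G$, where $A\in D^{\le w}$. Its cone is an iterated extension of complexes $I_\sigma[-s]$ with $\dim\sigma+2s>w$, so it lies in $D^{\ge w+1}$. It also lies in $D^{\le w+1}$, since $G$ and $A[1]$ do.

Choose $w_0\le w_1$ with $F\in D^{\ge w_0}\cap D^{\le w_1}$. For a sheaf, take $w_0=0$ and $w_1=m$. Set $F_{\le w_1}=F$, and obtain $F_{\le w}$ from $F_{\le w+1}$ as above, down to $w=w_0$. Each $F_{\le w}$ is an extension of $F_{\le w+1}$ and $L_{w+1}[-1]$, so it stays in $D^{\ge w_0}$. Thus $F_{\le w_0}$ is pure, and we put $F_{\le w_0-1}=0$. No step creates stalk cohomology in negative degrees. ∎

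We call this the **perverse filtration** and the $L_w$ its **layers**. The classes $D^{\le w}$ and $D^{\ge w}$ are those of Kashiwara's self-dual t-structure at the index $w/2$ [13, Proposition 5.1 and Lemma 5.2]. The filtration is therefore canonical in the derived category and independent of the triangulation. Our proofs use only Lemma 3.2, and they apply to any filtration with pure layers of increasing level.

**Definition 3.2.** The **perverse barcode** of $F$ in degree $k$ is the barcode of the persistence module $w\mapsto H^k(X;F_{\le w})$. The **barcode complex** $M$ has the following generators.

- Each infinite bar $[u,\infty)$ in degree $k$ gives a cocycle of degree $k$ and level $u$.
- Each finite bar $[u,v)$ in degree $k+1$ gives a generator $x$ of degree $k$ and level $v$, together with its differential $\partial x$, of level $u$.

Write $M_N$ for $M$ with the generators orthogonal, a generator of degree $k$ and level $w$ having norm $N^{w/2-k}$.

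By Barannikov's normal form [18], any finite-dimensional filtered complex with this barcode is the filtered direct sum of $M$ and a complex with a filtered contraction. The generators of the bars of length at least $r$, including the infinite ones, span the page $E_r$ of the **perverse spectral sequence**
$$E_1^k=\bigoplus_wH^k(X;L_w)\ \Longrightarrow\ H^k(X;F).$$
On a finite bar of length $r=v-u$, the differential of $M_N$ has singular value $N^{-1-r/2}$.

## 4 How Deep Must Sheaf Diffusion Be?

**Theorem 4.1.** *Let $F$ be a sheaf on $X$, or more generally a complex. There are constants $C,\beta,N_0$, depending only on $X$, $F$ and $B$, such that the following hold on every mesh $Y$ of resolution $N\ge N_0$, with $\Lambda=C(\log N)^\beta$.*

1. ***Spectrum.*** *Let $r_1\ge\dots\ge r_b$ be the lengths of the finite perverse bars in degree $k+1$. Let $\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $\Delta^k_{\rm up}$. Then*
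$$\Lambda^{-1}N^{-2-r_i}\le\lambda_i\le\Lambda N^{-2-r_i}\quad(i\le b),\qquad\lambda_i\ge\Lambda^{-1}N^{-2}\quad(i>b).$$

2. ***Harmonic cochains.*** *Let $0\ne\xi\in H^k(X;F)$, and let $w$ be least such that $\xi$ comes from $H^k(X;F_{\le w})$. The harmonic representative of $\xi$ has norm $N^{w/2-k}$, up to a factor $\Lambda$ and a constant depending on $\xi$.*

3. ***Finite model.*** *There are cochain maps $\iota:M_N\to C(Y;F)$ and $\rho:C(Y;F)\to M_N$, inducing the canonical isomorphisms on cohomology, and an operator $K$, such that*
$$\rho\iota=1,\qquad1-\iota\rho=[d,K],\qquad\|\iota\|,\|\rho\|\le\Lambda,\qquad\|K\|\le\Lambda N.$$

4. ***Diffusion.*** *Fix a non-integral $\alpha>2$ and put $r=\lceil\alpha-2\rceil$. As $N\to\infty$, the operator $e^{-N^\alpha\Delta^k}$ is within $o(1)$ in norm of an orthogonal projection $\Pi$. For large $N$, the map $\Pi\iota:E_r^k\to\operatorname{im}\Pi$ is an isomorphism, and both it and its inverse have norm at most $\Lambda$.*

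*If every layer $L_w$ is nonresonant, one can take $\beta=0$.*

The bowtie shows that $\beta=0$ is not always possible. The proof compares $Y$ with a dyadic tower of cubical meshes. On a pure complex, the two conditions of Definition 3.1 bound the cost of moving up and down this tower, and the two costs cancel.

### 4.1 Changing the Mesh and Changing the Model

The map $x\mapsto x/\max_vx_v$ is a bi-Lipschitz identification of $X$ with a subcomplex of the cube $[0,1]^V$. Let $Q$ be the resulting cubical subdivision of $X$, and let $Q_j$ be its dyadic grid of step $2^{-j}$. The cells of $Q_j$ are convex, being cut out by hyperplanes $x_u=i2^{-j}x_v$. So $Q_j$ is a mesh of resolution $2^j$, for a constant depending only on $X$. For a complex $G$ on $Q$, write $C_j(G)=C(Q_j;G)$, with carriers taken in $Q$. Complexes on $X$ are pulled back to $Q$ without comment.

**Lemma 4.1.** *Let $Y'$ and $Y$ be meshes of the same resolution, with $Y'$ subdividing $Y$. There are bounded cochain maps $S:C(Y';G)\to C(Y;G)$ and $T:C(Y;G)\to C(Y';G)$, and a bounded operator $h$, with*
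$$ST=1,\qquad1-TS=[d,h].$$
*All three are natural in $G$. If $Y$ subdivides $Q$, the same holds for complexes on $Q$.*

*Proof.* Work first with ordinary cellular chains. Let $\mathsf s$ send a cell of $Y$ to the oriented sum of its pieces in $Y'$. The acyclic carrier theorem gives an augmentation-preserving chain map $\mathsf t$ in the other direction, and a homotopy $\mathsf h$ from $\mathsf{st}$ to $1$. Both send a cell of $Y'$ into the smallest closed cell of $Y$ containing it. The map $\mathsf{ts}$ is homotopic to $1$ within closed cells of $Y$. That homotopy vanishes for dimension reasons, so $\mathsf{ts}=1$.

A closed cell of $Y$ contains boundedly many cells of $Y'$. Each step in the inductive construction of $\mathsf t$ and $\mathsf h$ therefore solves a linear system of bounded size with entries $0,\pm1$. All three matrices have bounded entries, and boundedly many nonzero entries in each row and column.

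If $\phi$ is one of these maps and $z$ occurs in $\phi(y)$, then $\hat z\le\hat y$. So we may define
$$(\phi^*x)_y=\sum_z\phi_{yz}\,G(\hat z\le\hat y)\,x_z.$$
This operation reverses composition, sends the boundary map to $\delta$, and is natural in $G$. Take $S=\mathsf s^*$, $T=\mathsf t^*$ and $h=\mathsf h^*$. ∎

Let $Y$ have resolution $N$ and put $n=\lceil\log_2N\rceil$. The intersections of cells of $Y$ with cells of $Q_n$ form a common subdivision, which is again a mesh of resolution $N$ after enlarging $B$. Hence **$C(Y;F)$ and $C_n(F)$ are homotopy equivalent through bounded natural operators.** Applying the lemma to $Q_{j+1}$ and $Q_j$ gives maps
$$T_j:C_j(G)\to C_{j+1}(G),\qquad S_j:C_{j+1}(G)\to C_j(G),$$
bounded uniformly in $j$.

**Lemma 4.2.** *A quasi-isomorphism $\pi:G\to G'$ of complexes on $Q$ induces homotopy equivalences $C_j(G)\to C_j(G')$ with bounded inverses and homotopies. If $\pi$ is surjective, the inverses can be chosen to be sections. If $\pi$ is filtered and is a quasi-isomorphism on every layer, all these operators can be chosen filtered.*

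*Proof.* Let $A$ be acyclic. Contract each of its finitely many stalk complexes, and apply these contractions cell by cell with the sign $(-1)^{\dim y}$. This gives a bounded $\kappa_0$ with $[d,\kappa_0]=1+\nu$, where $\nu$ raises cell dimension and commutes with $d$. Since $\nu^{m+1}=0$, the operator $\kappa=\kappa_0(1+\nu)^{-1}$ is a bounded contraction of $C_j(A)$. If $A$ is filtered with acyclic layers, $\kappa_0$ and $\kappa$ can be chosen filtered. Taking $A$ to be the cone of $\pi$ proves the first and third claims.

For the second, take $A=\ker\pi$ and a bounded cellwise linear section $\gamma_0$. Then $\gamma=\gamma_0-\kappa(d\gamma_0-\gamma_0d)$ is a cochain map with $\pi\gamma=1$, and $1-\gamma\pi=[d,\kappa(1-\gamma\pi)]$. ∎

### 4.2 Pure Complexes Transfer Well Between Scales

**Definition 4.1.** A complex $G$ on $Q$ is **$w$-refinable** if there are uniformly bounded $\theta_j$ such that the maps $\widetilde T_j=T_j+[d,\theta_j]$ satisfy, in each degree $k$,
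$$\|\widetilde T_{j+\ell-1}\cdots\widetilde T_j\|\lesssim(1+\ell)^\beta\,2^{\ell(w/2-k)}$$
for some $\beta$ and all $j,\ell$. It is **$w$-coarsenable** if there are uniformly bounded $\theta'_j$ such that the maps $\widetilde S_j=S_j+[d,\theta_j']$ satisfy
$$\|\widetilde S_j\cdots\widetilde S_{j+\ell-1}\|\lesssim(1+\ell)^\beta\,2^{\ell(k-w/2)}.$$
We add the word **sharply** when $\beta=0$.

These properties do not depend on the stalk inner products, and they pass to finite direct sums. The shift $[-s]$ adds $2s$ to $w$. A $w$-refinable complex is sharply $(w+1)$-refinable, and a $w$-coarsenable one is sharply $(w-1)$-coarsenable.

**Lemma 4.3.** *Let $0=G_0\subset\dots\subset G_q=G$ be subcomplexes, with $G_i/G_{i-1}$ being $w_i$-refinable. Split $C_j(G)$ orthogonally into its layers. Then $G$ admits filtered $\theta_j$ such that, for $a\le b$, the block of $\widetilde T_{j+\ell-1}\cdots\widetilde T_j$ from layer $b$ to layer $a$ has norm*
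$$\lesssim(1+\ell)^\beta\,2^{\ell(w/2-k)},\qquad w=\max(w_a,\dots,w_b).$$
*One can take $\beta=0$ if this maximum is attained only once, at a sharply refinable layer. The same holds for coarsenable layers, with the minimum in place of the maximum and the bound $(1+\ell)^\beta2^{\ell(k-w/2)}$.*

*Proof.* Let $\theta_j$ be block diagonal, with the given operators as its blocks. By naturality $T_j$ is filtered. So $\widetilde T_j$ is bounded and block triangular, and its diagonal blocks are the given maps on the layers.

Expand the product. A term follows a chain $b=i_0>\dots>i_e=a$ and stays in layer $i_t$ for $\ell_t$ steps, where $\sum\ell_t=\ell-e$. It has at most $q$ off-diagonal factors, so its norm is
$$\lesssim\prod_t(1+\ell_t)^{\beta_t}\,2^{\ell_t(w_{i_t}/2-k)},$$
where $\beta_t$ is the exponent of layer $i_t$. There are $\lesssim(1+\ell)^q$ terms, which proves the general bound.

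In the sharp case, divide by $2^{\ell(w/2-k)}$. The maximal layer now contributes a bounded factor, and its duration is determined by the other durations. The sums over those durations converge. The argument for $\widetilde S_j$ is the same. ∎

**Lemma 4.4.** *Let $0=A_0\to A_1\to\dots\to A_q$ be cochain maps of complexes on $Q$. Let $P_i$ be a model of the cone of $A_{i-1}\to A_i$ consisting of projective sheaves. Then there are complexes $G_1\subset\dots\subset G_q$ with layers $P_i$, and quasi-isomorphisms $G_i\to A_i$ commuting with the given maps.*

*Proof.* Suppose $G_{i-1}$ has been built, and let $f:G_{i-1}\to A_i$ be the composite map. Since $P_i$ is projective, there is an actual quasi-isomorphism
$$(f_1,f_2):P_i\to\operatorname{Cone}(f)=G_{i-1}[1]\oplus A_i.$$
Put $G_i=G_{i-1}\oplus P_i$, with differential $(g,p)\mapsto(dg-f_1p,\,dp)$. The map $(g,p)\mapsto fg+f_2p$ is a cochain map extending $f$. It is a quasi-isomorphism by the five lemma. ∎

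**Lemma 4.5.**

1. *If a complex has a $w$-refinable model, a $w$-coarsenable model, or one of each, then it has a single projective model with the same properties, including sharpness.*
2. *An extension of complexes with $w'$- and $w''$-refinable models has a $\max(w',w'')$-refinable model. This model is sharp if $w'\ne w''$ and the model with the larger index is sharp. The same holds for coarsenable models, with the minimum.*

*Proof.* Suppose $\pi:G\to G'$ is a surjective quasi-isomorphism and $G'$ is $w$-refinable. With the sections $\gamma_j$ of Lemma 4.2, use the maps $\gamma_{j+1}\widetilde T_j\pi$ on $G$. They are boundedly homotopic to $\gamma_{j+1}T_j\pi=\gamma_{j+1}\pi T_j$, and hence to $T_j$. Since $\pi\gamma_j=1$, their products obey the same bounds as those on $G'$. Coarsening is treated identically.

Sheaves on a finite poset have finite projective resolutions. So two models of the same complex both receive quasi-isomorphisms from one bounded complex of projectives. Adding contractible projective summands makes both maps surjective. This proves (1). Part (2) follows from (1), Lemma 4.4 with $q=2$, and Lemma 4.3. ∎

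The next result converts the topological conditions of Definition 3.1 into estimates.

**Theorem 4.2.** *A complex on $X$ that is pure of level $w$ has a projective model on $Q$ that is both $w$-refinable and $w$-coarsenable. If the complex is nonresonant, both properties hold sharply.*

*Proof.* *Step 1. (Open cubes)* Consider the sheaf with stalk $\mathbb R$ on one $a$-cube of $Q$ and zero elsewhere. Its complex $C_j$ is the $a$th tensor power of the cochains on a path with $2^j$ edges that vanish at both endpoints. Let $\widetilde T_j$ be the tensor power of linear interpolation, which splits each edge value into two halves.

In one dimension, interpolation has squared norm at most $2$ on vertices and exactly $1/2$ on edges. Hence $\|\widetilde T_j\|^2\le2^{a-2k}$ in degree $k$. Since $S_j\widetilde T_j=1$, we have
$$\widetilde T_j-T_j=(1-T_jS_j)\widetilde T_j=[d,h\widetilde T_j].$$
So this sheaf is sharply $a$-refinable.

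*Step 2. (Closed cubes)* For the constant sheaf on a closed $a$-cube, $C_j$ is the $a$th tensor power of all cochains on the path. Extend these by reflection to a cycle of twice the length, evenly on vertices and oddly on edges. This changes norms by a factor of at most $\sqrt2$.

Write $f(i)$ for the value at vertex $i$, and $g(i)$ for the value on the edge $[i,i+1]$. Then $(Sf)(i)=f(2i)$ and $(Sg)(i)=g(2i)+g(2i+1)$. Put $(\theta'g)(i)=\tfrac14\big(g(2i)-g(2i-1)\big)$, which respects the reflection symmetry. The map $\widetilde S=S+[d,\theta']$ is given by
$$(\widetilde Sf)(i)=\tfrac14\big(f(2i-1)+2f(2i)+f(2i+1)\big),$$
$$(\widetilde Sg)(i)=\tfrac14\big(g(2i-1)+3g(2i)+3g(2i+1)+g(2i+2)\big).$$
The row and column sums are $1$ and $\tfrac12$ on vertices, and $2$ and $1$ on edges. By the Schur test, the squared norms on the cycle are at most $\tfrac12$ and $2$ respectively. So $\widetilde S^{\otimes a}$ has squared norm at most $2^{2k-a}$ in degree $k$, in the cycle norms. It is boundedly homotopic to $S^{\otimes a}=S_j$. Hence this sheaf is sharply $a$-coarsenable.

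*Step 3. (Simplices)* Let $\dim\sigma=a$. On $Q$, filter $O_\sigma$ by the dimension of cubes. The layers are sums of the sheaves of Step 1, in distinct dimensions at most $a$. By Lemma 4.3, $O_\sigma$ is sharply $a$-refinable.

The closed simplex is covered by $a+1$ closed $a$-cubes, one at each vertex, and any $s+1$ of them meet in a cube of dimension $a-s$. The Čech complex of this cover is a model of $I_\sigma$. By Step 2, its term in degree $s$ is sharply coarsenable with index $(a-s)+2s=a+s$. The minimum is attained only at $s=0$. By Lemma 4.3, this model is sharply $a$-coarsenable.

*Step 4. (Extensions)* Let $G$ be pure of level $w$. In the first decomposition of Lemma 3.1, every summand $O_\sigma[-s]$ has $\dim\sigma+2s\le w$. In the second, every summand $I_\sigma[-s]$ has $\dim\sigma+2s\ge w$. Step 3 and Lemma 4.5 now give the required model.

If $G$ is elementary, then at most one of the $m+1$ pieces of each decomposition contains summands of level exactly $w$. That piece is sharp, and the other pieces are $(w-1)$-refinable or $(w+1)$-coarsenable respectively. So Lemma 4.5 gives a sharp model. Direct sums handle the nonresonant case. ∎

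### 4.3 Proof of the Main Theorem

In this proof $\Lambda$ may grow from line to line, always remaining of the form $C(\log N)^\beta$. If the layers are nonresonant, every use of Lemma 4.3 is in its sharp case, because distinct layers have distinct levels. Then $\Lambda$ stays bounded. As $2^n\asymp N$, we may assume $N=2^n$.

*Proof of part 3.* Theorem 4.2 and Lemma 4.4 give a filtered complex $G$ on $Q$, with compatible quasi-isomorphisms $G_w\to F_{\le w}$, whose $w$th layer is $w$-refinable and $w$-coarsenable. Choose $\widetilde T_j$ and $\widetilde S_j$ as in Lemma 4.3. For $0\le j\le n$, give $C_j^k(G)$ the norm
$$\|x\|_j^2=\sum_w2^{(n-j)(w-2k)}\|x_w\|^2,$$
where $x_w$ is the component of $x$ in layer $w$. At $j=n$ this is the ordinary norm. A filtered operator cannot raise $w$. So a bounded filtered operator of degree $-1$ on $C_j(G)$ has norm $\lesssim2^{n-j}$ for $\|\cdot\|_j$.

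*Step 1. (Telescoping)* Put
$$\iota_j=\widetilde T_{n-1}\cdots\widetilde T_j,\qquad\rho_j=\widetilde S_j\cdots\widetilde S_{n-1},\qquad\iota_n=\rho_n=1.$$
In Lemma 4.3, the maximum is now the level of the source of a block, and the minimum is the level of its target. Therefore $\iota_j$ and $\rho_j$ have norm at most $\Lambda$, as maps between $\|\cdot\|_j$ and $\|\cdot\|_n$.

We have $1-\widetilde T_j\widetilde S_j=[d,\widetilde h_j]$, where $\widetilde h_j=h-\theta_j\widetilde S_j-T_j\theta'_j$ is bounded and filtered. Summing the differences $\iota_{j+1}\rho_{j+1}-\iota_j\rho_j$ gives
$$1-\iota_0\rho_0=[d,K_0],\qquad K_0=\sum_{j=0}^{n-1}\iota_{j+1}\widetilde h_j\rho_{j+1},\qquad\|K_0\|\le\Lambda\sum_{j=0}^{n-1}2^{n-j-1}\le\Lambda N.\tag{4.1}$$

*Step 2. (Passing to the barcode)* The filtered complex $C_0(G)$ does not depend on $N$, and its barcode is the perverse barcode. So there are fixed filtered cochain maps $\mathrm{in}:M\to C_0(G)$ and $\mathrm{pr}:C_0(G)\to M$ with $\mathrm{pr}\circ\mathrm{in}=1$, and a filtered homotopy from $\mathrm{in}\circ\mathrm{pr}$ to $1$. With respect to $M_N$ and $\|\cdot\|_0$, the two maps are bounded and the homotopy has norm $\lesssim N$.

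Lemmas 4.1 and 4.2 give a map $\varphi:C_n(G)\to C(Y;F)$ and a homotopy inverse $\psi$, with both maps and both homotopies bounded. Define
$$\iota=\varphi\circ\iota_0\circ\mathrm{in},\qquad\rho=\mathrm{pr}\circ\rho_0\circ\psi.$$
These maps induce the canonical isomorphisms on cohomology and have norm at most $\Lambda$. Combining the homotopies with (4.1) gives $1-\iota\rho=[d,K]$, with $\|K\|\le\Lambda N$.

*Step 3. (Normalizing)* Let $U=\mathrm{pr}\circ\rho_0\iota_0\circ\mathrm{in}$. Since $S_jT_j=1$, there is a filtered homotopy from $U$ to $1$. The differential $\partial$ of $M$ strictly lowers level, so $U-1$ does too. Thus $U-1$ is nilpotent of bounded order, and $\|U\|\le\Lambda$ implies $\|U^{-1}\|\le\Lambda$.

Next, $\rho\iota-U=[\partial,u]$ with $\|u\|\le\Lambda$, because $\psi\varphi$ is boundedly homotopic to $1$. As $\|\partial\|\le N^{-3/2}$, the map $\rho\iota$ is invertible for large $N$, with inverse of norm at most $\Lambda$. Put $\rho'=(\rho\iota)^{-1}\rho$. Then $\rho'\iota=1$, and
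$$1-\iota\rho'=(1-\iota\rho')(1-\iota\rho)=[d,(1-\iota\rho')K].$$
Replacing $\rho$ by $\rho'$ and $K$ by $(1-\iota\rho')K$ proves part 3. ∎

*Proof of part 1.* Let $\mathcal G:\operatorname{im}d^k\to C^k/\ker d^k$ be the inverse of $d$. Its singular values, in decreasing order, are $\operatorname{sv}_i(\mathcal G)=\lambda_i^{-1/2}$. The corresponding operator $\mathcal G_M$ on $M_N$ has singular values $N^{1+r_i/2}$ for $i\le b$, and we set $\operatorname{sv}_i(\mathcal G_M)=0$ for $i>b$.

If $y=dx$, then $x=\iota\rho x+dKx+Ky$. Passing to quotients, and using $\rho\iota=1$ for the second identity, we get
$$\mathcal G=\iota\,\mathcal G_M\,\rho+K,\qquad\mathcal G_M=\rho\,\mathcal G\,\iota.\tag{4.2}$$
The standard singular value inequalities give
$$\Lambda^{-1}\operatorname{sv}_i(\mathcal G_M)\le\operatorname{sv}_i(\mathcal G)\le\Lambda\operatorname{sv}_i(\mathcal G_M)+\Lambda N,$$
which is the claim. ∎

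*Proof of part 2.* A harmonic cochain has the least norm in its class. The maps $\iota$ and $\rho$ send representatives of $\xi$ to representatives of $\xi$, so the least norms in $C(Y;F)$ and in $M_N$ agree up to a factor $\Lambda$. In $M_N$, the minimizer is a fixed combination of generators of infinite bars. The highest level occurring in it is $w$. ∎

*Proof of part 4.* Choose $\varepsilon>0$ smaller than the distance from $\alpha$ to $\mathbb Z$. By part 1, for large $N$ the Laplacian has no eigenvalue in $[N^{-\alpha-\varepsilon},N^{-\alpha+\varepsilon}]$. Let $\Pi$ be the spectral projection onto the eigenvalues below this interval. Then $\Pi$ has rank $\dim E_r^k$ in degree $k$, and
$$\|e^{-N^\alpha\Delta}-\Pi\|\le N^{-\varepsilon}+e^{-N^\varepsilon}.$$

Also $1-\Pi=[d,K']$, where $K'=d^*\Delta^{-1}(1-\Pi)$ has norm at most $N^{(\alpha-\varepsilon)/2}$. Let $\iota_r$ and $\rho_r$ be the components of $\iota$ and $\rho$ for the orthogonal summand $E_r$ of $M_N$. On this summand $\|\partial\|\le N^{-\alpha/2}$. Therefore
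$$\|\rho_r\Pi\iota_r-1\|=\|[\partial,\rho_rK'\iota_r]\|\le\Lambda N^{-\varepsilon/2}\longrightarrow0.$$
So $\Pi\iota_r$ has a left inverse of norm at most $\Lambda$. By equality of dimensions, it maps onto $\operatorname{im}\Pi$. ∎

## 5 Oversmoothing with Sheaves

### 5.1 How Late Can Oversmoothing Be?

**Theorem 5.1.** *Let $F$ be a sheaf on an $m$-dimensional complex $X$, and let $0\le k\le m-1$. On meshes of large resolution $N$, every nonzero eigenvalue of $\Delta^k_{\rm up}$ is at least $\Lambda^{-1}N^{-(m-k+1)}$. For each $k\le m-2$, there is a contractible $m$-dimensional complex whose constant sheaf has an eigenvalue $\asymp N^{-(m-k+1)}$ of $\Delta^k_{\rm up}$.*

*Proof.* Let $[u,v)$ be a finite bar in degree $k+1$. Then $v\le m$ and $H^{k+1}(X;L_u)\ne0$. By Lemmas 3.1 and 3.2, $L_u$ is built from complexes $O_\sigma[-s]$ with $s\ge0$ and $\dim\sigma+2s\le u$. Each has cohomology only in degree $\dim\sigma+s\le u$. Hence $u\ge k+1$, and the bar has length at most $m-k-1$. Theorem 4.1 gives the bound.

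For sharpness, let $W=S^k\times D^{m-k}$, and form $X$ by attaching a $(k+1)$-disc along $S^k\times\{\mathrm{pt}\}$. This space is contractible. If $J$ denotes the open disc, there is an exact sequence
$$0\to\mathbb R_J\to\mathbb R_X\to\mathbb R_W\to0.$$
By Example 3.1, the outer terms are elementary of levels $k+1<m$, so they are the layers. The group $H^{k+1}(X;\mathbb R_J)=\mathbb R$ dies at level $m$. This gives the bar $[k+1,m)$, and Theorem 4.1 applies with $\beta=0$. ∎

The vanishing theorem of [3] says that diffusion on this complex eventually kills every cochain of degree $k>0$. Theorem 5.1 shows that one of them lasts for about $N^{m-k+1}$ layers. The case $k=0$ is the dumbbell.

**Example 5.1 (Handcrafted sheaves).** For trajectory prediction, Hume and Liò modify the constant sheaf on a surface by setting the triangle stalks to zero where flows circulate [3]. Let $X$ be a connected triangulated surface, and suppose the retained triangles form a subsurface $W$ with $c\ge1$ components. The sheaf is then $\mathbb R_{X'}$, where $X'$ is the union of $W$ and the $1$-skeleton of $X$.

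Its layers are $\mathbb R_{X'\setminus W}$ and $\mathbb R_W$, which are elementary of levels $1$ and $2$. The finite bars all lie in degree $1$ and have length $1$. They are counted by
$$\dim\ker\big(H^1(X',W)\to H^1(X')\big)=c-1.$$
So when this sheaf is pulled back to a fine mesh, $\Delta^1$ has exactly $c-1$ eigenvalues $\asymp N^{-3}$, and its other nonzero eigenvalues are $\gtrsim N^{-2}$. Between depths $N^2$ and $N^3$, diffusion retains $c-1$ edge flows beyond those predicted by sheaf cohomology.

**Example 5.2 (Intersection cohomology).** Let $X$ be the suspension of a closed connected PL manifold $Z$, with $m=\dim X\geq 3$ odd, and let $F=\mathbb R_X$. The top layer is the lower-middle intersection complex. The other layers consist of $H^k(Z)$ at each pole, placed in degree $k+1$, for $1\le k\le(m-3)/2$. For these $k$, the map $H^k(Z)^2\to H^{k+1}(X)=H^k(Z)$ is onto, so there are $\dim H^k(Z)$ bars $[2k+2,m)$. Thus $\Delta^k_{\rm up}$ has that many eigenvalues $\asymp N^{-(m-2k)}$. They correspond to the intersection cohomology $IH^k(X)=H^k(Z)$.

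### 5.2 Rescaling Removes the Slow Modes

Slow modes arise because simplices of different dimensions carry very different amounts of $\ell^2$ mass. This suggests giving every simplex of $X$ a comparable total mass, much as in the mixed-dimensional calculus of [19].

**Theorem 5.2.** *Let $F$ be a sheaf on $X$, and let $Y$ be a mesh of resolution $N$. Multiply the inner product on the stalk over each cell $y$ by $N^{-\dim\hat y}$. The resulting sheaf Laplacian has norm $\lesssim1$, and in every order its nonzero eigenvalues are $\gtrsim N^{-2}$.*

*Proof.* Filter $F$ by its subsheaves supported on the simplices of dimension at least $a$. A filtered operator can only increase $a$, so a bounded filtered operator remains bounded after rescaling. This applies to $d$, which proves the first claim.

The layer indexed by $a$ is $\bigoplus_{\dim\sigma=a}O_\sigma\otimes F(\sigma)$, which is elementary of level $a$. Theorem 4.2 and Lemma 4.4 give a filtered model $G\to F$ whose layers are sharply $a$-refinable and sharply $a$-coarsenable. By Lemmas 4.1 and 4.2, $C_n(G)$ and $C(Y;F)$ are homotopy equivalent through bounded filtered operators. We may again assume $N=2^n$. Give $C^k_j(G)$ the norm
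$$|x|_j^2=\sum_a2^{-ja}\,2^{-2(n-j)k}\,\|x_a\|^2,$$
which is the rescaled norm when $j=n$.

Choose $\widetilde T_j$ and $\widetilde S_j$ as in Lemma 4.3. In these norms, consecutive products of their diagonal blocks are bounded. Their off-diagonal blocks strictly increase $a$, and so have norm $\lesssim2^{-j/2}$. This is summable in $j$. Expanding the products as in Lemma 4.3 therefore shows that $\iota_j$ and $\rho_j$ are bounded. A bounded filtered operator of degree $-1$ again has norm $\lesssim2^{n-j}$, so (4.1) holds with $\|K_0\|\lesssim N$.

On the fixed complex $C_0(G)$ we have $|x|_0=N^{-k}\|x\|$, so the inverse of its differential has norm $\lesssim N$. Now transfer (4.1) to $C(Y;F)$. The first identity of (4.2), with $C_0(G)$ in place of $M_N$, gives $\|\mathcal G\|\lesssim N$. Hence every nonzero eigenvalue is $\gtrsim N^{-2}$. ∎

The rescaling changes the harmonic representatives but not the cohomology. With it, depth $O(N^2\log(1/\varepsilon))$ brings linear diffusion within $\varepsilon$ of the projection onto sheaf cohomology, in the rescaled operator norm.

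## 6 Conclusion

For a fixed sheaf under mesh refinement, the limit of sheaf diffusion is the last page of a spectral sequence, and the earlier pages appear at successive powers of the resolution. The filtration behind it is the perverse one. It can be computed by linear algebra on the coarse complex, so the number of slow modes and the exponents of their lifetimes are known before any mesh is built.

Several questions remain open. Our constants depend on the sheaf, so the results do not cover learned sheaves whose restriction maps vary with $N$ or at the scale of the mesh. We have treated only linear diffusion. Finally, for resonant layers we have not determined the exact logarithmic corrections. The bowtie suggests that they come from a finer filtration inside each pure layer, and it would be interesting to identify it.
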